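# Volume Growth Determines the Generalization and Stability Gaps between Centralized and Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized and decentralized federated learning (CFL and DFL) have mostly been compared through upper bounds on uniform stability. For smooth non-convex losses with step size $c/(L\tau)$, these bounds grow with the exponent $c/(1+c)$ and never favor a sparse graph. We prove smaller upper bounds for FedAvg and D-FedAvg, together with lower bounds. 1) The rate of DFL is governed by the volume growth of the gossip walk. On large networks its exponent in the number of local steps drops to $c/(1+2c)$, which uniform stability cannot certify. 2) The worst-case gap of CFL is not monotone in the cohort size. 3) A ring can have a polynomially smaller worst-case gap than CFL with any cohort size. The rates are tight up to logarithms for CFL with at most one local epoch per round and for the full topology. Under a condition on the local interval or the sample size, they are also tight up to logarithms for the exponential graph, and up to an arbitrarily small power of the horizon for rings and tori.

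**Index Terms:** Generalization, stability, federated learning, decentralized learning, lower bounds.

## I. Introduction

Federated learning trains one model on data held by many clients. In FedAvg [1], a server averages the models of a sampled cohort. In D-FedAvg [2], every client averages with its neighbors in a graph. Choosing between the two requires an answer to the following question:

> *How large can the generalization gap of each framework be, and how does it depend on who communicates with whom?*

Consider $m$ clients with $S$ samples each, $T$ rounds of $K$ local steps, and step size $\mu/\tau$ on an $L$-smooth loss. Put
$$H=TK,\qquad c=\mu L\in(0,1],\qquad \alpha=\frac{c}{1+c},\qquad \beta=\frac{c}{1+2c}.$$
Sun, Shen and Tao [3] bound the generalization gap by
$$O\Big(\frac{(nH)^\alpha}{mS}\Big)\ \text{ for CFL},\qquad O\Big((1+6\sqrt m\,\kappa_\lambda)^{1-\alpha}\frac{(mH)^\alpha}{mS}\Big)\ \text{ for DFL},$$
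where $n$ is the cohort size and $\kappa_\lambda$ grows as the spectral gap closes. They conclude that CFL generalizes no worse than DFL, that full participation is the worst choice for CFL, and that sparse graphs collapse as $m$ grows. Le Bars et al. [5] showed, for $K=1$, that the spectral factor is unnecessary.

Even the topology-free bound misses two effects. First, a local model can only move a logarithmic distance, so a sample shifts the average model at most in proportion to the number of clients it has reached. Second, a smooth loss is nearly linear on the small fluctuations of an average, and the total correlation of a bounded vector with $N$ independent centered gradients is only $O(\sqrt N)$. Tracking both effects at every time scale gives Table I.

**Table I.** Rates multiplied by $mS$, for $c=1$, $m\ge H^{4/3}$ and $S\ge H$, omitting logarithms. The last two columns have matching lower bounds. In the last three rows, the lower bound on the gap needs condition (ii) or (iii) of Theorem 2.

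| Method | Bound of [3] | Uniform stability | Generalization gap |
|---|---|---|---|
| FedAvg, $n\le T$ | $\sqrt{nH}$ | $\sqrt{nH}$ | $\sqrt{nH}$ |
| FedAvg, $n>T$ | $\sqrt{nH}$ | $TK^{1/2}$ | $TK^{1/3}+T^2K^{1/2}/n$ |
| D-FedAvg, full | $m^{1/2}\sqrt H$ | $TK^{1/2}$ | $TK^{1/3}$ |
| D-FedAvg, exp | $m^{3/4}\sqrt H$ | $TK^{1/2}$ | $TK^{1/3}$ |
| D-FedAvg, grid | $m^{5/4}\sqrt H$ | $TK^{1/2}$ | $T^{2/3}K^{1/3}$ |
| D-FedAvg, ring | $m^{7/4}\sqrt H$ | $T^{3/4}K^{1/2}$ | $T^{1/2}K^{1/3}$ |

In this regime, the usual topology-free recursion gives $\min\{\sqrt{mH},H\}=TK$ for DFL. Our contributions are as follows.

- We prove a chaining inequality over nested groups of clients. It yields generalization bounds polynomially below the true uniform stability.
- We derive rates for every cohort size and every gossip matrix. They improve on the topology-free rate even when $K=1$.
- We construct bounded smooth losses that attain these rates, and show that none of the three conclusions above holds in general for the worst-case gap.

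Section II reviews related work and Section III sets up the problem. Section IV states the theorems, Section V concludes, and Section VI proves the key lemmas. The Appendix proves the theorems.

## II. Related Work

**Centralized federated learning.** Hardt, Recht and Singer [4] proved the rate $H^\alpha/S$ for SGD by treating early and late samples separately. We use the same split. Federated versions appear in [3], [7]. Zhang et al. [6] use negative curvature to obtain stability lower bounds for SGD. Their arXiv version also states an upper bound of order $H^c\log S/S^{1+c}$ for $H>S$. That bound is incompatible with Theorem 1 at $m=n=K=1$, $H=2S$, and we do not use it. Barnes, Dytso and Poor [8] show that model averaging reduces the gap for Bregman and Lipschitz losses, and [9] studies several rounds. Their per-client decomposition is the closest precursor of our Lemma 2.

**Decentralized federated learning.** The bounds of [3], [10], [11] deteriorate on sparse graphs. Le Bars et al. [5] obtain $(mT)^\alpha/(mS)$ for non-convex decentralized SGD on every graph. For convex losses, they also give an optimization-dependent upper bound that can favor poor connectivity. Later work treats multiple gossip steps [12], directed graphs [13] and high-probability bounds [14], and the recent overview [15] restates the bounds of [3]. We know of no earlier non-convex rate that improves with sparsity or that separates the gap from uniform stability for these algorithms.

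Some of our tools have precedents elsewhere. Telescoping over nested partitions of the sample appears in high-probability stability bounds [16], [17]. Making the iterate record the training set is a theme of lower bounds in stochastic convex optimization [18], [19]. Our code is the tensor-product feature map of [20].

## III. Problem Formulation

*a) Notations.* Let $\ell=1+\ln H$. The letter $C$ denotes constants that depend only on $c$ and on any displayed subscripts.

*b) Fundamental problems.* Client $j$ holds $S\ge2$ samples $z_{js}\sim\mathcal D_j$, all independent. Write $Z=(z_{js})$ and $F_j(w)=\mathbb E_{z\sim\mathcal D_j}f_j(w,z)$. At step $\tau=1,\dots,H$, each active client draws one of its $S$ positions uniformly and independently, and takes a gradient step of size $\mu/\tau$. All clients start from the same point.

*c) Centralized FL.* Each round activates a fresh uniform set of $n$ clients. They take $K$ steps from the global model, and their average is the next global model.

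*d) Decentralized FL.* All clients are active. Between rounds, $w_i\leftarrow\sum_jA_{ij}w_j$ for a nonnegative doubly stochastic matrix $A$.

Let $M$ be the number of active clients, so $M=n$ in CFL and $M=m$ in DFL. As in [3], the output $\bar w(Z)$ is the average of the $M$ local models after step $H$.

**Definition 1 (Generalization gap and uniform stability).**
$$\varepsilon_G=\frac1{mS}\sum_{j,s}\mathbb E\big[F_j(\bar w)-f_j(\bar w,z_{js})\big],\qquad \varepsilon_{\rm stab}=\sup\mathbb E\,\big|f_j(\bar w(Z),z)-f_j(\bar w(Z'),z)\big|.$$
The supremum is over $j$, $z$, and datasets $Z,Z'$ that differ in one position. Both runs use the same randomness. It is standard that $|\varepsilon_G|\le\varepsilon_{\rm stab}$ [4].

The next definition records how many clients the gossip walk reaches in $2^l$ rounds. Let $k=\lfloor\log_2T\rfloor$.

**Definition 2 (Volume profile).** A *profile* of $A$ with distortion $\Delta\ge1$ consists of numbers $1=v_0\le\dots\le v_k$ and partitions $\mathcal P_0,\dots,\mathcal P_k$ of $[m]$. The partition $\mathcal P_0$ consists of singletons, each partition refines the next, and the following holds.

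- **(P1)** Each $B\in\mathcal P_l$ has $|B|\ge v_l$ and lies in a set $B^+$ with $|B^+|\le\Delta v_l$, such that $\sum_{i\notin B^+}(A^t)_{ij}\le1/T$ for all $j\in B$ and $0\le t<2^l$.

The profile is *regular* if, for some integer $1\le\nu\le\Delta$, it also satisfies:

- **(P2)** $(A^t)_{ij}\ge1/(\Delta v_l)$ whenever $l\ge1$, $i$ and $j$ share a block of $\mathcal P_l$, and $\nu2^l\le t\le2^{10}\nu2^l$.

Every $A$ has the *two-level profile*, given by $\mathcal P_l=\{[m]\}$ and $v_l=m$ for $l\ge1$, with $\Delta=1$.

## IV. Stability and Generalization

**Assumption 1.** Each $f_j(\cdot,z)$ has an $L$-Lipschitz gradient.

**Assumption 2.** $0\le f_j(w,z)\le U$.

**Discussions.** Both assumptions are used in [3]. Replacing $f$ by $f(\sqrt{U/L}\,w)/U$, we may take $L=U=1$ and $\eta_\tau=c/\tau$. For a unit vector $e$ along $\nabla f(w)$ and $t=\|\nabla f(w)\|$,
$$1\ge f(w+te)-f(w-te)\ge t^2 .$$
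Hence $\|\nabla f\|\le1$. The Lipschitz and variance assumptions of [3] therefore hold automatically, and we do not track their constants separately.

Let $\mathcal E_{\rm gen}$ and $\mathcal E_{\rm stab}$ be the suprema of $|\varepsilon_G|/U$ and $\varepsilon_{\rm stab}/U$ over all dimensions, data distributions and losses satisfying the two assumptions.

### A. Stability of CFL

**Theorem 1.** Define
$$(\Sigma_{\rm C},\Gamma_{\rm C})=\begin{cases}\big(\min\{mS,(nH)^\alpha\},\ \min\{mS,(nH)^\alpha\}\big),&n\le T^c,\\[2pt] \big(T^cK^\alpha,\ \ T^cK^\beta+T^{2c}K^\alpha/n\big),&n>T^c.\end{cases}$$
FedAvg satisfies
$$mS\,\mathcal E_{\rm stab}\le C\ell\,\Sigma_{\rm C},\qquad mS\,\mathcal E_{\rm gen}\le C\ell^2\,\Gamma_{\rm C}.$$
If $K\le S$, then also $mS\,\mathcal E_{\rm stab}\ge\Sigma_{\rm C}/(C\ell^8)$ and $mS\,\mathcal E_{\rm gen}\ge\Gamma_{\rm C}/(C\ell^8)$.

**Remark 1 (Participation).** For $n\le T^c$, the upper bound is that of [3], and the theorem shows that it is tight. Beyond $n=T^c$ the stability rate stops growing and the gap rate *decreases*, by a factor of up to $K^{\alpha-\beta}$. The worst cohort size is thus about $\min\{m,T^c\}$.

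### B. Stability of DFL

For $1\le x\le H^c$ and $p\in\{\frac12,1\}$, let $q_p(x)=\min\{S,(H^c/x)^{1/(p+c)}\}$ and $\Psi_p(x)=x\,q_p(x)^p$. Explicitly,
$$\Psi_1(x)=\min\{xS,(xH)^\alpha\},\qquad \Psi_{1/2}(x)=\min\{x\sqrt S,(x^2H)^\beta\}.$$
Given a profile, set $\rho_{k+1}=m$ and, for $0\le l\le k$,
$$\Theta_l=(T/2^l)^c,\qquad \rho_l=\min\Big\{m,\min_{l\le i\le k}v_i\Theta_i\Big\},\qquad \gamma_l=\min_{i\le l}\frac{\rho_i}{\sqrt{v_i}}.$$
Here $\Theta_l$ is the amplification still available after round $2^l$, and $\rho_l/m$ measures how far one block of $\mathcal P_l$ can move the output. Note that $1\le\gamma_l\le\rho_0\le T^c$.

**Theorem 2.** Let $A$ have a profile with distortion $\Delta$, and define
$$\Sigma_{\rm D}=\Psi_1(\rho_0),\qquad \Gamma_{\rm D}=\max\Big\{\frac{\rho_0}m\Psi_1(\rho_0),\ \max_{0\le l\le k}\frac{\rho_{l+1}}m\Psi_{1/2}(\gamma_l)\Big\}.$$

(a) For all $m,S,K,T$, D-FedAvg satisfies
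$$mS\,\mathcal E_{\rm stab}\le C\Delta\ell\,\Sigma_{\rm D},\qquad mS\,\mathcal E_{\rm gen}\le C\Delta^2\ell^3\,\Gamma_{\rm D}.$$

(b) Suppose the profile is regular. For $\epsilon\in(0,1)$ let $Q=C_\epsilon\Delta^{C_\epsilon}H^\epsilon$. For the two-level profile one may take $Q=C\Delta^{18}\ell^8$ instead. Then $mS\,\mathcal E_{\rm stab}\ge\Sigma_{\rm D}/Q$. Moreover, $mS\,\mathcal E_{\rm gen}\ge\Gamma_{\rm D}/Q$ under any one of these conditions:

- (i) $A=\mathbf 1\mathbf 1^\top/m$;
- (ii) $K\ge16$ and $K\ge\min\{S,T^{2c}\}$;
- (iii) $S\ge v_kH^3$.

**Corollary 1 (Topologies).**

(a) Let $W=\min\{m,T^c\}$. The two-level profile gives
$$\Sigma_{\rm D}=\Psi_1(W),\qquad \Gamma_{\rm D}=\max\Big\{\Psi_{1/2}(W),\frac Wm\Psi_1(W)\Big\}.$$
It is regular with $\Delta=1$ for the full topology. If $\lambda=\|A-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$, it is regular with $\Delta=1+\lceil\ln(2m)/(1-\lambda)\rceil$. This is $O(\log^2m)$ for the exponential graph, where $1/(1-\lambda)=O(\log m)$ [23].

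(b) Consider the torus $\mathbb Z_N^d$, with $m=N^d$, $N\ge3$, and weight $1/(2d+1)$ on each client and each of its neighbors. The ring is $d=1$ and the grid is $d=2$. There is a regular profile with $v_l\asymp\min\{m,2^{ld/2}\}$ and $\Delta\le C_d\ell^{d/2}$. Put $V=\min\{m,T^{d/2}\}$, $W=\min\{V,T^c\}$ and $X=\min\{\sqrt V,T^c\}$. Up to constants $C_d$, we have $\Sigma_{\rm D}\asymp\Psi_1(W)$ and
$$\Psi_{1/2}(X)+\frac Wm\Psi_1(W)\ \lesssim\ \Gamma_{\rm D}\ \lesssim\ \Psi_{1/2}(X)+\frac Vm\Psi_1(W).$$
The two sides agree when $c\ge d/2$ or $m$ is large.

**Remark 2 (Best topology).** The upper bounds from the two-level profile hold for every $A$ and are attained by the full topology. Up to logarithms, the full topology therefore has the *largest* worst-case gap, and no graph collapses.

**Remark 3 (Beyond uniform stability).** On a large torus with enough data,
$$mS\,\mathcal E_{\rm gen}\le\widetilde O\Big(\big(T^{1+\min\{d/2,\,2c\}}K\big)^{\beta}\Big).$$
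The uniform stability has the polynomial order $\big(T^{1+\min\{d/2,\,c\}}K\big)^\alpha/(mS)$. A sharper estimate of uniform stability therefore cannot recover the exponent $\beta$.

### C. Comparisons between CFL and DFL

Take $c=1$, $K=T^3$, $m\ge H^{4/3}$ and $S\ge H$. By Theorem 1, FedAvg has $mS\,\mathcal E_{\rm gen}=\widetilde\Omega(T^2)$ for **every** cohort size. By Theorem 2(a), the ring has $mS\,\mathcal E_{\rm gen}=\widetilde O(T^{3/2})$. Decentralization thus gains a factor $\sqrt T$ over the best-tuned server. Within CFL, once $K$ exceeds $T^3$ by a polynomial factor, full participation has a smaller worst-case gap than $n=1$.

**Remark 4 (Scope).** These results concern the generalization gap. Test error also includes optimization error, so they do not contradict the accuracies reported in [3]. Our hard instances have heterogeneous clients and very high dimension. We do not prove lower bounds on the gap outside the stated conditions on $K$ and $S$. For graphs without a regular profile of small distortion, only the upper bound is informative; in particular, we do not determine the rate of the star.

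## V. Conclusion

On graphs with regular growth, the worst-case gap of non-convex federated averaging is determined by how many clients a sample can reach at each time scale. Slow spreading helps, and averaging weakly dependent models helps more than uniform stability can detect. Irregular graphs and the remaining range of $K$ and $S$ are left open.

## VI. Proofs of Key Lemmas

In Lemmas 1 and 2 the randomness of the algorithm is fixed. Let $E_q$ be the set of positions $(j,s)$ drawn in the first $q$ steps.

**Lemma 1 (Propagation).**

(a) Changing the sample at $(j,s)$ moves $\bar w$ by at most
$$d_{js}=\frac2M\sum_{\tau:\ (j,s)\text{ drawn at }\tau}\frac c\tau\Big(\frac H\tau\Big)^c.$$
Moreover, $\sum_{(j,s)\notin E_q}d_{js}\le2(H/q)^c$ for integers $q\ge1$, and $\sum_sd_{js}\le4H^c/M$.

(b) In CFL, changing all data of one client moves $\bar w$ by at most $2\ell T^c/n$.

(c) In DFL, changing all data of one block of $\mathcal P_l$ moves $\bar w$ by at most $6\ell\Delta\rho_l/m$.

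*Proof.* Let $\xi_i$ be the distance between the two runs at client $i$. A step on a common sample multiplies $\xi_i$ by at most $1+\eta_\tau$. Any step adds at most $2\eta_\tau$. Aggregation does not increase the sum of $\xi_i$ over active clients. Since $\prod_{i=\tau+1}^{\tau'}(1+c/i)\le(\tau'/\tau)^c$, the bound $d_{js}$ follows. The two sums follow from $\sum_{\tau>q}c\tau^{-1-c}\le q^{-c}$, because each step makes $M$ draws.

Now change all data of a set $B$ of clients. Let $\bar\eta_t$ be the sum of the step sizes in round $t$, so $\sum_t\bar\eta_t\le\ell$. The local steps of round $t$ replace the vector $\xi$ by at most $e_t\xi+2\bar\eta_t\mathbf 1_B$, where $e_t$ is the product of $1+\eta_\tau$ over that round. We have $e_{t+1}\cdots e_{t'}\le(t'/t)^c$, and $\xi=0$ initially. This proves (b).

For (c), let $B\in\mathcal P_l$. At the end of round $t=2^l$,
$$\xi\le2t^c\sum_{t'\le t}\bar\eta_{t'}A^{t-t'}\mathbf 1_B .$$
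By (P1), the entries outside $B^+$ sum to at most $2\ell|B|$. Every entry is at most $2\ell$, because gradients have norm at most one. Hence $\sum_i\xi_i\le4\ell\Delta v_l$ at this time. At the end of training,
$$\sum_i\xi_i\le\Theta_l(4\ell\Delta v_l+2\ell|B|)\le6\ell\Delta v_l\Theta_l.$$
The same argument applies to each coarser block containing $B$. Finally, $\sum_i\xi_i\le2\ell m$ always. ∎

**Lemma 2 (Chaining over groups of clients).** Let $w(Z)$ be any deterministic learning rule. Let $\mathcal P_0,\dots,\mathcal P_k$ be nested partitions, starting with singletons. Suppose that changing position $(j,s)$ moves $w$ by at most $d_{js}$, and that changing one block of $\mathcal P_l$ moves it by at most $r_l$. Set $r_{k+1}=1$.

For a set $E$ of positions, let $E[B]$ be those belonging to clients in $B$, and let $d(E^c)=\sum_{(j,s)\notin E}d_{js}$. Then
$$mS|\varepsilon_G|\le2r_0\min_E\big\{r_0|E|+d(E^c)\big\}+2\sum_{l=0}^kr_{l+1}\min_{i\le l,\ E}\Big\{r_i\sum_{B\in\mathcal P_i}\sqrt{|E[B]|}+d(E^c)\Big\}.$$
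In addition, the $(j,s)$ summand of $mS\varepsilon_G$ has absolute value at most $2d_{js}$.

*Proof.* Let $\phi_{js}=F_j-f_j(\cdot,z_{js})$. This function is 2-Lipschitz and 2-smooth. At any fixed point, both it and its gradient have mean zero over $z_{js}$.

Let $w^{js}$ be the output after $z_{js}$ is replaced by a fixed dummy sample. Let $w^B$ be the output after this is done to all samples of the clients in $B$. As $w^{js}$ does not depend on $z_{js}$,
$$\mathbb E\phi_{js}(w)=\mathbb E[\phi_{js}(w)-\phi_{js}(w^{js})].$$
This gives the last claim.

Write $u_{j,l}=w^B$ for the block $B\in\mathcal P_l$ containing $j$. Both $w$ and $w^{js}$ lie within $r_0$ of $u_{j,0}$, so
$$\big|\phi_{js}(w)-\phi_{js}(w^{js})-\langle\nabla\phi_{js}(u_{j,0}),w-w^{js}\rangle\big|\le2r_0\min\{r_0,d_{js}\}.$$
Summing these remainders gives the first term of the lemma.

Next write $\nabla\phi_{js}(u_{j,0})=\sum_{l=0}^k\zeta^l_{js}$, where
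$$\zeta^l_{js}=\nabla\phi_{js}(u_{j,l})-\nabla\phi_{js}(u_{j,l+1})\quad(l<k),\qquad \zeta^k_{js}=\nabla\phi_{js}(u_{j,k}).$$
Then $\|\zeta^l_{js}\|\le2r_{l+1}$. Fix $l$, $i\le l$ and $E$. The positions outside $E$ contribute at most $2r_{l+1}d(E^c)$ in absolute value to $\sum_{j,s}\mathbb E\langle\zeta_{js}^l,w-w^{js}\rangle$.

Consider a block $B\in\mathcal P_i$, and condition on the data outside $B$. For $j\in B$, the points at which $\zeta^l_{js}$ is evaluated are now fixed. The vectors $\zeta^l_{js}$ with $j\in B$ are therefore independent and centered. Neither $w^{js}$ nor $w^B$ depends on $z_{js}$, so both have zero expected inner product with $\zeta^l_{js}$. By Cauchy–Schwarz,
$$\Big|\sum_{E[B]}\mathbb E\langle\zeta^l_{js},w-w^{js}\rangle\Big|=\Big|\mathbb E\Big\langle\sum_{E[B]}\zeta^l_{js},\,w-w^B\Big\rangle\Big|\le2r_{l+1}\sqrt{|E[B]|}\;r_i .$$
Sum over $B$ and $l$. ∎

The lower bounds use Wells's extension theorem [21], in the form of [22, Theorem 3.4]. Suppose that values $g(a)$ and vectors $g'(a)$ are prescribed on any subset of a Euclidean space, and that all pairs in the subset satisfy
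$$g(b)\le g(a)+\tfrac12\langle g'(a)+g'(b),b-a\rangle+\tfrac{L_0}4\|b-a\|^2-\tfrac1{4L_0}\|g'(a)-g'(b)\|^2.\tag{1}$$
Then $g$ extends to an $L_0$-smooth function on the whole space with the prescribed gradients.

**Lemma 3 (Writing a code).** Let $\Phi$ map a nonempty subset $\mathcal X$ of a Euclidean space to unit vectors, with $P\|\Phi(x)-\Phi(x')\|\le\|x-x'\|$ for some $P>0$. There is a 9-smooth function $g$ with $|g|\le7P^2$ and $\|\nabla g\|\le10P$ such that
$$\nabla g\big(x,r\Phi(x)\big)=\big(0,P\Phi(x)\big)\qquad\text{for }x\in\mathcal X,\ 0\le r\le P.$$

*Proof.* On the set $Y$ of these points, prescribe the value $Pr$ and the displayed gradient. At all points at distance at least $P$ from $Y$, prescribe value and gradient zero. Any two prescribed points satisfy
$$\|g'(a)-g'(b)\|\le\|a-b\|,\qquad |g(b)-g(a)-\langle g'(a),b-a\rangle|\le2\|a-b\|^2 .$$
Indeed, for $a=(x,r\Phi(x))$ and $b=(x',r'\Phi(x'))$, the remainder equals $\frac12Pr'\|\Phi(x)-\Phi(x')\|^2\le\frac12\|x-x'\|^2$. For a mixed pair, use $\|a-b\|\ge P$. These two inequalities imply (1) with $L_0=9$. The extension and its gradient vanish at distance at least $P$ from $Y$. Smoothness gives the stated bounds at all other points. ∎

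## Appendix: Proof of Theorems

### A. Upper bounds

A fixed position is drawn at a given step with probability $M/(mS)$. Let $r_0$ be the one-client bound from Lemma 1(b) or (c). Splitting according to whether the changed position lies in $E_q$ gives
$$mS\,\varepsilon_{\rm stab}\le\min\{1,r_0\}\,Mq+2(H/q)^c,\qquad \varepsilon_{\rm stab}\le\min\{1,r_0\}.\tag{2}$$

**CFL.** If $n\le T^c$, take $q=\lceil(H^c/n)^{1/(1+c)}\rceil$ in (2) and use $|\varepsilon_G|\le\varepsilon_{\rm stab}$.

If $n>T^c$, take $q=\lceil K^\alpha\rceil$ in (2) for the stability bound. For the gap, apply Lemma 2 with singletons only and $r_0=2\ell T^c/n$. In the first term take $E=E_q$ with the same $q$, which gives $C\ell^2T^{2c}K^\alpha/n$. In the second take $E=E_q$ with $q=\lceil K^{2\beta}\rceil\le K$. Only $n$ clients are active in the first round, so this term is at most
$$2r_0n\sqrt q+4(H/q)^c\le C\ell T^cK^\beta .$$

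**DFL.** For $1\le x\le H^c$, the choice $q=\lceil(H^c/x)^{1/(p+c)}\rceil$ shows that
$$\min\Big\{xS^p,\ \min_{q\in\mathbb N}\big(xq^p+(H/q)^c\big)\Big\}\le3\Psi_p(x).\tag{3}$$
With $r_l=6\ell\Delta\rho_l/m$, the stability bound follows from (2) and (3).

In Lemma 2, let $E$ be either $E_q$ or the set of all positions. The latter has $d(E^c)=0$ and obeys the following estimates with $q=S$. We have $|E|\le mq$ and
$$\sum_{B\in\mathcal P_i}\sqrt{|E[B]|}\le\sqrt{qm|\mathcal P_i|}\le m\sqrt{q/v_i}.$$
By (3), the first term of Lemma 2 is at most $C\Delta^2\ell^2(\rho_0/m)\Psi_1(\rho_0)$. The $l$-th summand is at most $C\Delta^2\ell^2(\rho_{l+1}/m)\Psi_{1/2}(\gamma_l)$. There are $k+2\le C\ell$ terms. Averaging over the randomness of the algorithm proves Theorem 2(a). ∎

### B. Lower bounds

We treat both frameworks together. For CFL set $\Delta=\nu=v_0=1$, let $\mathcal P_0$ be the singletons, and put $\mathcal P_l=\{[m]\}$ and $v_l=n$ for $l\ge1$. For DFL fix a regular profile.

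Call a triple $(q,a,y)$ *admissible* if
$$q\ge1,\qquad 0<a\le y\le M,\qquad \min\{q,K\}\le S,\qquad Mq\le mS,\qquad qa\le(H/q)^c,$$
and, for every $0\le l\le k$,
$$y\le v_l\Theta_l\quad\text{or}\quad a\sqrt q\le\sqrt{v_l}\,\Theta_l.\tag{4}$$
In the construction, about $q$ early samples per active client are stored. Each moves the output by about $a/M$, and the loss detects this movement with slope at least about $y/M$.

**Proposition 1.** Let $R\ge2^{10}\Delta$ be an integer. Let $J_*$ be the smaller of $\log_RH$ and the number of distinct pairs $(\mathcal P_l,v_l)$. Put $Q=R^{10}(C\Delta\ell)^{2J_*+4}$. Every admissible triple satisfies the following.

(a) If $a=y$, then $mS\,\mathcal E_{\rm stab}\ge qa/Q$.

(b) We have $mS\,\mathcal E_{\rm gen}\ge qay/(MQ)$ in each of three cases:

- (i) the method is CFL, or DFL with $A=\mathbf 1\mathbf 1^\top/m$;
- (ii) $K\ge\max\{16,q\}$;
- (iii) the method is DFL, $S\ge v_kH^3$ and $q\le H^{2/3}$.

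*Proof of the lower bounds in Theorems 1 and 2.* For CFL with $K\le S$ and $n\le T^c$, use the triple
$$\big(\min\{mS/n,(H^c/n)^{1/(1+c)}\},\,n,\,n\big).$$
For $n>T^c$, use $(K^\alpha,T^c,T^c)$ and $(K^{2\beta},T^cK^{-\beta},n)$. These triples are admissible, and they give the terms of $\Sigma_{\rm C}$ and $\Gamma_{\rm C}$.

For DFL, use $(q_1(\rho_0),\rho_0,\rho_0)$ and, for each $l$, the triple
$$\big(q,\ \gamma_l/\sqrt q,\ \rho_{l+1}\big)\quad\text{with }q=q_{1/2}(\gamma_l).$$
The latter satisfies the first alternative of (4) at levels above $l$, and the second at levels up to $l$. These triples give $\Sigma_{\rm D}$ and every term of $\Gamma_{\rm D}$. They all have $q\le\min\{S,H^{2\beta}\}\le H^{2/3}$, and $H^{2\beta}\le K$ when $T^{2c}\le K$. So each condition of Theorem 2 implies the corresponding case of the proposition.

For CFL and two-level profiles, take $R=\lceil2^{10}\Delta\rceil$ and use $J_*\le2$. In general take $R=\lceil2^{10}\Delta H^{\epsilon/20}\rceil$, so that $J_*\le20/\epsilon$. ∎

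*Proof of Proposition 1.* Replace $q$ by $\lceil q/32\rceil$. This preserves admissibility, costs a constant factor, and gives $16q\le K$ in case (ii).

Each $\mathcal D_j$ is uniform on $[D]$. A sample $z$ at client $j$ has the *label* $u=(j,z)$. The sample space also contains a null sample $\varnothing$ of probability zero. No constant below depends on $D$. We let $D\to\infty$, so we may ignore the events that two training labels coincide or that a test label is a training label. All runs start at $0$.

**Step 0: a baseline.** Take $f_j(w,z)=\frac12(1-\tanh w_{(j,z)})$ and $f_j(w,\varnothing)=\frac12$. Coordinates stay nonnegative, and those of absent labels stay zero. A label drawn at step 1 has output coordinate at least $c/(2M)$, which lowers its loss by at least $c/(8M)$. Each position is drawn at step 1 with probability $M/(mS)$. Hence
$$mS\,\mathcal E_{\rm stab}\ge mS\,\mathcal E_{\rm gen}\ge c/8.\tag{5}$$
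If $H<R^3q$, then $qa\le R^3$ and (5) proves the proposition. From now on assume $H\ge R^3q$.

**Step 1: the schedule.** Consider the times $qR^i\le H/256$ with $i\ge1$. Call such a time $\tau$ *early* if $16\tau\le K$, and give it level $0$. Call it *late* if $\tau\ge64\nu K$, and give it the level $l\in[1,k]$ with $32\nu2^lK\le\tau<64\nu2^lK$. At most one time is neither early nor late; discard it.

The first remaining time is at most $R^2q$. Each remaining time is within a factor $R^3$ of the next one, or of $H$ if it is the last. A time of level $l$ satisfies $(H/\tau)^c\ge\Theta_l/R$.

In every maximal run of consecutive times with the same pair $(\mathcal P_l,v_l)$, keep only the first. Call the kept times $\tau_1<\dots<\tau_J$ and their pairs $(\mathcal Q_h,V_h)$. Put $\tau_0=q$ and $\tau_{J+1}=H$. Then $1\le J\le J_*$ and $\tau_{h+1}\ge256\tau_h$. Using the last time of each run, we see that for each $1\le h\le J$ there is a level $l$ with
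$$V_h=v_l,\qquad (H/\tau_{h+1})^c\ge\Theta_l/R^4.\tag{6}$$

Let $\mathcal W_h$ be the set of steps in $(\tau_h/8,16\tau_h)$, and call $[\tau_h,2\tau_h)$ its *core*. These windows are disjoint. The step sizes sum to at most 6 on a window, and to at least $c/2$ on a core with $h\le J$.

Let $\pi(j,\tau;i,\tau')$ be the weight with which aggregation carries an increment made by client $j$ at step $\tau$ into the model of client $i$ before step $\tau'$. If $t$ communications intervene, this is $(A^t)_{ij}$ in DFL. In CFL, for active clients, it is $\mathbf 1\{i=j\}$ when $t=0$ and $1/n$ otherwise. The weight in the output is $1/M$. For $1\le h\le J$ and $B\in\mathcal Q_h$, two facts hold.

- **(S1)** If $j\in B$ is active at $\tau\in\mathcal W_{h-1}$ and $i\in B$ is active at $\tau'\in\mathcal W_h$, then $\pi\ge1/(\Delta V_h)$.
- **(S2)** The clients of $B$ make at most $N_h:=16q\Delta V_h$ draws in $\mathcal W_0$. If they make any, at least $V_h$ of them are active at every step of $\mathcal W_h$.

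For early $\tau_h$, both facts hold because $B$ is a singleton and the windows up to $\mathcal W_h$ lie in the first round. For late $\tau_h$, the number of intervening communications lies between $\tau_h/(16K)-1$ and $16\tau_h/K$, hence in $[\nu2^l,2^{10}\nu2^l]$. The facts then follow from (P2) and (P1) in DFL, and from $V_h=n$ in CFL.

**Step 2: parameters and codes.** Let $\delta=1/(C_0\ell)$ for a large constant $C_0$, and let $\kappa=2^{-15}c\delta/\Delta$. Put $\vartheta_0=1$ and $V_0=1/q$. For $1\le h\le J$, put $\vartheta_h=\max\{a/y,N_h^{-1/2}\}\le1$. Define
$$G_h=\Big(\frac{\tau_{h+1}}{\tau_h}\Big)^c,\qquad P_h=\frac{\kappa^h\,a\,(\tau_h/H)^c}{R^5\vartheta_hV_h}\quad(0\le h\le J),$$
$$p_h=\frac{4P_h\vartheta_h}{\vartheta_{h-1}}=\frac{4\kappa P_{h-1}G_{h-1}V_{h-1}}{V_h}\quad(1\le h\le J).$$
We claim that
$$P_hG_h\le1\qquad(0\le h\le J).\tag{7}$$
For $h=0$, this follows from $qa\le(H/q)^c$ and $\tau_1\le R^2q$. For $h\ge1$, condition (4) gives $\vartheta_hv_l\Theta_l\ge a/(4\sqrt\Delta)\ge a/R$ at the level $l$ of (6), and (7) follows.

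For $B\in\mathcal Q_h$ and $b\in[0,1]^{B\times[D]}$, define the unit vector
$$\Phi^h_B(b)=\bigotimes_{u\in B\times[D]}\big(\cos\vartheta_hb_u,\ \sin\vartheta_hb_u\big).$$
Its coordinates are nonnegative. They are indexed by sets of labels, namely the factors in which the sine is chosen. Since $e^{-t^2}\le\cos t\le e^{-t^2/2}$ on $[-1,1]$,
$$\tfrac14\min\{1,\sigma\}\le1-\langle\Phi^h_B(b),\Phi^h_B(b')\rangle\le\min\{1,\sigma\},\qquad \sigma=\vartheta_h^2\|b-b'\|^2.\tag{8}$$

The model is $w=(\theta,x^0,\dots,x^J)$, where $\theta$ is a scalar clock. The register $x^0$ has one component $x^0_u\in\mathbb R^2$ per label. For $h\ge1$, the register $x^h$ has one component $x_B^h$ per block $B\in\mathcal Q_h$, in the space of $\Phi^h_B$.

The *input* of $B\in\mathcal Q_h$ is the part of $x^{h-1}$ belonging to its labels (if $h=1$) or to its sub-blocks $B'\in\mathcal Q_{h-1}$ (if $h\ge2$). An input *represents* $b$ if the following holds.

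- For $h=1$: each $x^0_u=r_u(1,b_u)$ with $r_u\ge0$, and $r_u\ge p_1$ whenever $b_u\ne0$.
- For $h\ge2$: each restriction $b|_{B'}$ has at most $N_{h-1}$ nonzero entries, and $x^{h-1}_{B'}=r_{B'}\Phi^{h-1}_{B'}(b|_{B'})$ with $r_{B'}\ge0$. Moreover, $r_{B'}\ge p_h$ whenever $b|_{B'}\neq0$.

If inputs $x,x'$ represent $b,b'$, then
$$P_h\|\Phi^h_B(b)-\Phi^h_B(b')\|\le\|x-x'\|.\tag{9}$$
To prove this, note that wherever $b$ and $b'$ differ, one of the two components has coefficient at least $p_h$. We bound its distance from the line containing the other component.

For $h=1$, this gives $\|x-x'\|^2\ge p_1^2\|b-b'\|^2/2$. Together with (8) and $p_1=4P_1\vartheta_1$, it implies (9).

For $h\ge2$, put $\sigma_{B'}=\vartheta_{h-1}^2\|(b-b')|_{B'}\|^2$. The same argument and (8) give
$$\|x-x'\|^2\ge\frac{p_h^2}4\sum_{B'}\min\{1,\sigma_{B'}\}.$$
Either $\vartheta_h=\vartheta_{h-1}$, or $\vartheta_h<\vartheta_{h-1}=N_{h-1}^{-1/2}$, in which case every $\sigma_{B'}\le2$. In both cases (8) gives
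$$\|\Phi^h_B(b)-\Phi^h_B(b')\|^2\le4\frac{\vartheta_h^2}{\vartheta_{h-1}^2}\sum_{B'}\min\{1,\sigma_{B'}\}.$$
This proves (9). Lemma 3, with $P=P_h$, now supplies a function $g^h_B$ of the input of $B$ and of $x^h_B$.

**Step 3: the loss.** Fix smooth gates $0\le\chi\le\tilde\chi\le1$ as follows. The gate $\chi$ equals 1 on $[-\ln2,\ln4]$ and vanishes outside $[-\ln3,\ln6]$. The gate $\tilde\chi$ equals 1 on $[-\ln3,\ln6]$ and has support inside $(-\ln4,\ln8)$. Write $\chi_h=\chi(\theta-\ln\tau_h)$ and $\tilde\chi_0=\tilde\chi(\theta-\ln\tau_0)$. We also use:

- a fixed smooth radial cutoff $\omega$, equal to 1 near the unit ball and to 0 beyond radius 2;
- the function $\psi$ with $\psi(0)=0$ and $\psi'(r)=\max\{0,\min\{r,2-r\}\}$;
- a function $\psi_0$ whose derivative is $1/c$ on $[-1,\ell+1]$ and decays linearly to zero, at rate $1/2$, on both sides.

Let $\lambda_0=1-1/(2\ell)$, and let $B_h$ be the block of $\mathcal Q_h$ containing client $j$. For $u=(j,z)$, define the reward
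$$\begin{aligned}\mathcal R_j(w,z)={}&\psi_0(\theta)+\lambda_0\sum_{h=0}^J\psi(\|x^h\|)+\delta P_0\,\omega(x^0)\big(\tilde\chi_0\,x^0_{u,1}+\chi_0\,x^0_{u,2}\big)\\&+\delta\sum_{h=1}^J\chi_h\,g^h_{B_h}+\delta\,\chi_{J+1}\,\omega(x^J)\,\mathrm{read}_u(x^J_{B_J}).\end{aligned}$$
Here
$$\mathrm{read}_u(x)=x[\{u\}]+\langle x,\mathsf X_ux\rangle,$$
where $x[\{u\}]$ is the coordinate indexed by $\{u\}$, and $\mathsf X_u$ swaps the two basis vectors in factor $u$. For $z=\varnothing$, omit the two terms that involve $u$.

The ungated terms act on separate variables, so their sum is $\lambda_0$-smooth. Each gated term has value, gradient and smoothness constant at most $C\delta$. Different stages have disjoint supports in $\theta$. Thus $\mathcal R_j$ is 1-smooth once $C_0$ is large, and all rewards lie in an interval of length $U_0\le C\ell$.

For a suitable constant, $f_j(w,z)=(\text{const}-\mathcal R_j(\sqrt{U_0}\,w,z))/U_0$ satisfies both assumptions with $L=U=1$. After rescaling the variables, SGD on $f_j$ is gradient ascent on $\mathcal R_j$. We analyze the latter.

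**Step 4: the clock and the norms.** Step $\tau$ increases $\theta$ by $1/\tau+O(\delta\eta_\tau)$. By induction, before step $\tau$ every active clock is within $C\delta\ell\le0.1$ of $\sum_{i<\tau}1/i$. This sum lies in $[\ln\tau,\ln\tau+0.58]$, so $|\theta-\ln\tau|\le\ln2$. The same holds for the output, with $\tau=H+1$. Consequently, stage $h$ exerts no force outside $\mathcal W_h$, and its gates equal 1 on the core. At the output, $\chi_{J+1}=1$ and all other gates vanish.

The register $x^h$ is zero before $\mathcal W_h$. The $\psi$ term exerts a force of norm at most $\|x^h\|$ on it. The remaining forces have norm at most $C\delta P_h$ in $\mathcal W_h$, at most $C\delta$ in $\mathcal W_{h+1}$, and zero otherwise. Aggregation does not increase the largest norm. Therefore, by (7),
$$\|x^h\|\le C\delta(P_hG_h+1)\le1$$
at every active client until the end of $\mathcal W_{h+1}$. For $h=J$ this includes the output. The bound holds for all data and all draws.

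In this range $\omega=1$, and the force of the $\psi$ term is exactly $\lambda_0x^h$. So an increment made at step $\tau$ appears before step $\tau'$ multiplied by $\pi\cdot\Pi(\tau,\tau')$, where
$$\Pi(\tau,\tau')=\prod_{\tau<i<\tau'}\Big(1+\frac{\lambda_0c}i\Big)\ge\Big(\frac{\tau'}{\tau+1}\Big)^{\lambda_0c}\ge\frac14\Big(\frac{\tau'}\tau\Big)^c.\tag{10}$$
For $\tau\in\mathcal W_{h-1}$ and $\tau'\in\mathcal W_h$, this is at least $2^{-9}G_{h-1}$.

**Step 5: passing the code upward.** Call a block $B^*\in\mathcal Q_J$ *clean* if the following holds for each of its labels $u=(j,z)$. For every client $i$ in the $\mathcal Q_1$-block of $j$ and every $\tau'\in\mathcal W_1$ at which $i$ is active, the weight $\pi(j,\tau;i,\tau')$ is the same for all steps $\tau\in\mathcal W_0$ at which $u$ is drawn.

In case (i), every block is clean because averaging is exact. In case (ii), every block is clean because $\mathcal W_0$ lies in the first round. In any case, a block is clean if none of its labels is drawn twice in $\mathcal W_0$.

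Fix a clean block $B^*$. Drawing $u$ at step $\tau\in\mathcal W_0$ adds $\eta_\tau\delta P_0(\tilde\chi_0,\chi_0)$ to $x^0_u$. The product $\Pi(\tau,\tau')$ factors into a function of $\tau$ times a function of $\tau'$. By cleanliness, these increments give every reader $(i,\tau')$ above a nonnegative multiple of the same vector $(1,b_u)$, with $b_u\in[0,1]$. If all increments vanish, set $b_u=0$.

If $b_u>0$, some draw had $\chi_0>0$ and hence $\tilde\chi_0=1$. By (S1) and (10), the multiple is then at least
$$\frac c{16q}\cdot\delta P_0\cdot\frac{2^{-9}G_0}{\Delta V_1}=p_1.$$
Also, $b_u=1$ if $u$ is drawn exactly once in $\mathcal W_0$ and that draw is in the core.

We show the following by induction on $h$ and on the steps of $\mathcal W_h$. For each $B\in\mathcal Q_h$ inside $B^*$, every active client of $B$ holds an input representing $b|_B$, and holds $x^h_B=r\Phi^h_B(b|_B)$ with $0\le r\le P_h$.

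As long as this holds, Lemma 3 shows that stage $h$ exerts no force on the input. It exerts the force $\delta\chi_hP_h\Phi^h_B(b|_B)$ on $x^h_B$. Clients outside $B$ exert no stage-$h$ force on these components. Thus $x_B^h$ stays on the required ray, with $r\le6\cdot128\,\delta P_h\le P_h$, and the input evolves only by (10) and aggregation.

For $h=1$, the condition on the input was checked above. For $h\ge2$, each $x^{h-1}_{B'}$ is a nonnegative multiple of its code by induction, and the bound on nonzero entries is (S2). If $b|_{B'}\ne0$, then by (S2) at least $V_{h-1}$ clients wrote this component at each step of the preceding core. By (S1) and (10), its coefficient is at least
$$V_{h-1}\cdot\frac c2\,\delta P_{h-1}\cdot\frac{2^{-9}G_{h-1}}{\Delta V_h}\ge p_h.$$
This completes the induction.

**Step 6: reading the code.** In $\mathcal W_{J+1}$, the gated force on $x=x^J_{B^*}$ is $\delta\chi_{J+1}(e_{\{u\}}+2\mathsf X_ux)$ for a training label $u$. This force has nonnegative coordinates. It also keeps $x$ supported on sets of training labels. At the output, therefore, $\mathrm{read}_u\ge0$ for all labels of $B^*$, and $\mathrm{read}_u=0$ for those absent from the dataset.

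Suppose $b_u=1$. The writes in the core of $\mathcal W_J$ and (10) show that the output satisfies, coordinatewise,
$$x\ge p\,\Phi^J_{B^*}(b),\qquad p=\frac{\kappa P_JG_JV_J}M=\frac{\kappa^{J+1}a}{R^5\vartheta_JM}.$$
Hence
$$\mathrm{read}_u(x)\ge p\sin\vartheta_J\prod_{u'\ne u}\cos(\vartheta_Jb_{u'})+p^2\sin2\vartheta_J.\tag{11}$$
If $\vartheta_J=a/y$, the second term is at least $p^2\vartheta_J/2$. Otherwise $\vartheta_J^2=1/N_J$. The product is then at least $e^{-1}$ by (S2), and the first term is at least $p\vartheta_J/4$. Since $y\le M$, in both cases the loss on $u$ is lower than the loss on an absent label by at least
$$\zeta=\frac{\delta\kappa^{2J+2}}{4U_0R^{10}}\cdot\frac{ay}{M^2}.$$

**Step 7: counting.** Call a position *good* if it is drawn exactly once in $\mathcal W_0$ and that draw is in the core. It is drawn at a given core step with probability $M/(mS)$. Given this, the expected number of other steps of $\mathcal W_0$ at which its client is active is at most
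$$\min\{K,16q\}+16qM/m\le32S.$$
By Jensen's inequality and $(1-1/S)^S\ge1/4$,
$$\Pr(\text{good})\ge4^{-32}\,\frac{qM}{mS}.\tag{12}$$
In cases (i) and (ii) all blocks are clean, so $mS\varepsilon_G\ge4^{-32}Mq\zeta$. This proves (b) in those cases, since $\delta\kappa^{2J+2}/U_0\ge(C\Delta\ell)^{-2J-4}$.

In case (iii), fix a client $j$ and its block $B^*\in\mathcal Q_J$. The probability that some client of $B^*$ repeats a position in $\mathcal W_0$ is at most
$$\frac{\Delta v_k(16q)^2}{2S}\le\frac{128\Delta}{H^{5/3}}\le\frac1{8H},$$
where we used $H\ge R^3$. If there is no repeat, the block is clean and client $j$ has $q$ good positions. Otherwise, condition on the draws. By Lemmas 1(a) and 2, client $j$ then contributes at least $-8H/m$ to $mS\varepsilon_G$. Summing over clients gives $mS\varepsilon_G\ge mq\zeta/2-1$. By (5), the term $-1$ costs only a constant factor in the lower bound on $\mathcal E_{\rm gen}$. This proves (b).

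For (a), we have $a=y$, so all $\vartheta_h=1$. Let $Z'$ consist of null samples, and let $Z$ differ from it in one position, with label $u=(j,z)$. When this position is good, its block is clean and $u$ is the only label with $b_u\neq0$. By (11), $\mathrm{read}_u\ge p\sin1$ under $Z$, whereas $\mathrm{read}_u=0$ under $Z'$.

At the output, $f_j(\bar w,\varnothing)-f_j(\bar w,z)=\delta\,\mathrm{read}_u/U_0$. By the triangle inequality and (12), one of the test points $z$ and $\varnothing$ has expected absolute loss difference at least
$$\frac12\cdot4^{-32}\frac{qM}{mS}\cdot\frac{\delta p\sin1}{U_0}\ge\frac{qa}{mS\,Q}.$$
This proves (a). ∎

### C. Proof of Corollary 1

(a) For the two-level profile, $\rho_0=\gamma_0=W$, and $\rho_l=m$ for $l\ge1$. The formulas follow because $\Psi_{1/2}$ is increasing. For the full topology, (P2) is immediate. In general, $|(A^t)_{ij}-1/m|\le\lambda^t\le1/(2m)$ once $t\ge\nu=\lceil\ln(2m)/(1-\lambda)\rceil$, which gives (P2).

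(b) Let $u_l=\min\{2^{\lfloor l/2\rfloor},2^{\lfloor\log_2N\rfloor}\}$. Cut each coordinate at the multiples of $u_l$, and merge an incomplete last interval with its predecessor. The resulting boxes form nested partitions with side lengths in $[u_l,2u_l)$. Put $v_l=u_l^d$.

By Hoeffding's inequality, a walk of fewer than $2^l$ steps ends more than $\sqrt{2^{l+1}\ln(2dT)}$ away in some coordinate with probability at most $1/T$. Enlarging each box by this amount gives (P1), with $\Delta\le C_d\ell^{d/2}$.

For the same walk on $\mathbb Z^d$, the local central limit theorem [24, Section 2.1] gives an integer $\nu=\nu(d)$ with the following property. For $t\ge\nu$, every site with $\|x\|_\infty\le4\sqrt t$ has $t$-step probability at least $t^{-d/2}/C_d$. When $t\ge\nu2^l$, the difference of two points in one box has at least $\max\{1,\sqrt t/N\}^d$ lifts among these sites. Hence $(A^t)_{ij}\ge\max\{t^{-d/2},1/m\}/C_d$, which gives (P2).

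Up to additive constants, $\ln(v_l\Theta_l)$ and $\ln(\sqrt{v_l}\,\Theta_l)$ are concave in $l$. Their minima are therefore attained, up to constants, at $l=0$ or $l=k$. This gives $\rho_0\asymp W$ and $\gamma_k\asymp X$, and hence the expression for $\Sigma_{\rm D}$ and the lower estimate of $\Gamma_{\rm D}$. For $l<k$, we have $\rho_{l+1}\le2v_k\lesssim V$ and $\Psi_{1/2}(\gamma_l)\le\Psi_{1/2}(\rho_0)\le\Psi_1(\rho_0)$. The last inequality holds because $\Psi_p(x)=\max_{1\le q\le S}\min\{xq^p,(H/q)^c\}$. This gives the upper estimate. ∎
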